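# Forcing Any Partition in Sparse Subspace Clustering by Adding Inliers, in Dimensions Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless Sparse Subspace Clustering (SSC) links each data point to the points in its minimum $L^1$-norm representation. For points in general position on one subspace, Nasihatkon and Hartley proved that the resulting graph is connected in dimensions 2 and 3, and constructed a disconnected example in dimension 4. We show that from dimension 4 on, every normalised data set in general position is part of a counterexample whose components can be prescribed.

Let $X$ consist of $n>d$ unit vectors in general position in $\mathbb R^d$, $d\ge4$, partitioned arbitrarily into $K$ classes. We construct a set $Y\supset X$ of at most $160d^5nK$ unit vectors in general position whose graph has exactly $K$ components, one containing each class. The added points can be taken arbitrarily close to the original ones. Hence no satisfiable condition that is preserved by adding points, such as a lower bound on the inradius, guarantees connectivity in these dimensions. For $n\ge2d$ and $2\le K\le n$, some instances require $nK/(12d)$ added unit vectors. For each fixed $d\ge4$, the worst-case cost is therefore $\Theta(nK)$.

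## 1. Introduction

Subspace clustering groups data according to the linear subspaces that contain them. It is used for tasks such as motion segmentation and face clustering. SSC, due to Elhamifar and Vidal [8, 9], solves

$$\min_a\|a\|_1\quad\text{subject to}\quad x_i=\sum_{j\ne i}a_jx_j \tag{1}$$

for each data point $x_i$, and joins $x_i$ to the points with nonzero coefficients. The clusters are then read off from this graph. For independent subspaces, no edge joins two different subspaces [8]. A correct segmentation also needs each subspace to be connected.

Nasihatkon and Hartley [10] proved connectivity for points in general position in dimensions 2 and 3. In dimension 4 they obtained two components from points arranged around two great circles, and they indicated an extension to higher dimensions. Their configuration has become a standard test case [2, 12].

Later work has mostly sought remedies, such as extra regularisers [9, 13], multilayer graphs [2], and merging components with the same span [12]. Ackermann et al. [3] studied the weak links caused by gaps in the data. For excluding edges *between* subspaces, the known deterministic guarantees favour well-spread data, as measured by the inradius [11]. This is one motivation for data augmentation [1].

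One might therefore hope to extend the theorem of [10] to higher dimensions by assuming that the data are rich enough. Failing that, one might hope that the components at least reflect the geometry of the data. This paper rules out both possibilities. For $d\ge4$, any partition of $n$ unit vectors in general position into $K$ classes is produced by SSC after $O(d^5nK)$ noiseless points of the same subspace are added. For fixed $d$, a constant number of near-copies per point, on average, thus forces any two-colouring. We also prove that the order $nK$ is optimal in the worst case.

We use the description of $L^1$ minimisation by convex polytopes from [6, 10]. The strands in sec. 5.4 adapt the counterexample of [10]. Adding points to create or destroy prescribed edges is a familiar theme for Delaunay triangulations [4, 7], although we use no results from those works. Our two main steps split one graph on the sphere into $K$ interlaced copies at linear cost, and make SSC follow the chosen edges only.

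## 2. Basic conventions

Throughout, $d\ge4$ and $S$ is the unit sphere of $\mathbb R^d$. We write $[y]=y/|y|$, $X_\pm=X\cup(-X)$, and $T_z=z^\perp$ for $z\in S$. An *arc* is the shorter great-circle arc between two non-opposite points. A set of vectors *positively spans* a space $T$ if the only $\varphi\in T$ having nonnegative product with all of them is $0$.

We use three standard facts.

**(F1)** A positively spanning set of an $m$-dimensional space has a positively spanning subset of at most $2m$ vectors (Steinitz; see [5]).

**(F2)** Let $P$ be a finite subset of a Euclidean space. A pair $pq$ is a *Delaunay edge*, with *centre* $b$, if $p$ and $q$ are exactly the points of $P$ nearest to $b$. The Delaunay edges at $p$ correspond to the facets of its Voronoi cell. Consequently:

- The Delaunay graph is connected.
- If $\varphi\cdot(q-p)\ge0$ for all Delaunay edges $pq$ at $p$, then $p$ minimises $\varphi$ on $P$. Indeed, the ray from $p$ in direction $-\varphi$ stays in the Voronoi cell.

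Also, consecutive points of $P$ on an edge of $\operatorname{hull}(P)$ form a Delaunay edge.

**(F3)** Suppose $u_1(\varepsilon),\dots,u_r(\varepsilon)$ converge to linearly independent vectors. Projecting a vector $c$ onto their orthogonal complement moves it by $O(\max_i|c\cdot u_i(\varepsilon)|)$.

## 3. Preparation

A *data set* is a finite set $X\subset S$ of more than $d$ points in general position, in the following sense.

**Assumption 1.** Any $d$ points of $X$ are linearly independent.

**Assumption 2.** A hyperplane that misses the origin contains at most $d$ points of $X_\pm$.

These are the assumptions of [10], with the second imposed on $X_\pm$. A new point preserves them if it avoids finitely many hyperplanes. Hence any finite collection of unit vectors can be added to a data set after an arbitrarily small perturbation on $S$.

Let $G(X)$ be the undirected SSC graph. Absorbing signs in (1), each $x\in X_\pm$ is a positive combination of a set $\mathcal N(x)\subset X_\pm$ of *neighbours*. Joining each $x$ to $\mathcal N(x)$ gives an undirected graph $G_\pm(X)$. Identifying opposite points turns it into $G(X)$.

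**Proposition 1** ([10, Lemma 3 and Corollary 4], restated). *For $x\in X_\pm$, the set $\mathcal N(x)$ is the unique set of $d$ points of $X_\pm\setminus\{x\}$ such that:*

1. *$x$ is in the interior of the cone they generate;*
2. *they all maximise some nonzero linear function $y\mapsto c\cdot y$ on $X_\pm\setminus\{x\}$.*

The maximum is positive. Since the points are unit vectors, the coefficients representing $x$ sum to at least 1. Thus $c\cdot x\ge c\cdot y>0$ for $y\in\mathcal N(x)$.

The next lemma says that a point surrounded by nearby points has only short edges. It is used in both of our bounds.

**Lemma 2.** *Let $x\in X_\pm$ and $\rho,\gamma>0$. Let $A\subset X_\pm\setminus\{x\}$ lie within distance $\rho$ of $x$. Suppose that for every unit $u\in T_x$, some $a\in A$ has $u\cdot a\ge\gamma\rho$. Then every $y$ adjacent to $x$ in $G_\pm(X)$ satisfies $|y-x|\le(1+1/\gamma)\rho$.*

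*Proof.* We may assume $y\notin A$. Take $c$ from Proposition 1 for one of $x,y$ that has the other as a neighbour. Then $c\cdot x>0$, and $c\cdot a\le\min(c\cdot x,c\cdot y)$ for all $a\in A$.

Rescale so that $c=x+su$, with $s\ge0$ and $u\in T_x$ a unit vector. For the corresponding $a$,

$$c\cdot a\ge1-\rho^2/2+s\gamma\rho .$$

Comparison with $c\cdot x=1$ gives $s\le\rho/(2\gamma)$. Put $\Delta=|y-x|$. Comparison with $c\cdot y\le1-\Delta^2/2+s\Delta$ gives $\Delta(\Delta-2s)\le\rho^2$. Hence $\Delta\le2s+\rho\le(1+1/\gamma)\rho$. ∎

## 4. Nets and their blow-ups

Let $Z=-Z$ be a finite subset of $S$ spanning $\mathbb R^d$. A *witness* of a pair $zw$ of distinct points is a vector $c$ whose maximisers on $Z$ are exactly $z$ and $w$. Equivalently, these are exactly the points of $Z$ nearest to $c$. In that case $c\cdot z>0$, so $w\ne-z$. The witnesses form a relatively open subset of $(z-w)^\perp$.

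A *net* is a graph on such a set $Z$ that is invariant under negation and has a witness for every edge. Its vertices, edges and components are counted after identifying opposite points. All constructions below are made for one of each pair of opposite objects and extended by negation.

For $w\ne z$, define the *port*

$$p_{zw}=\frac{w-(z\cdot w)z}{1-z\cdot w}\in T_z .$$

This is the stereographic image of $w$ from $z$. For $w\neq -z$ it points along the arc from $z$ to $w$.

**Lemma 3.** *A witness $c$ of $zw$ satisfies $c\cdot p_{zw}>0$, and $c\cdot p_{zw}>c\cdot p_{zy}$ for all $y\in Z\setminus\{z,w\}$.*

*Proof.* For every $y\ne z$ we have $c\cdot p_{zy}=c\cdot z-(c\cdot z-c\cdot y)/(1-z\cdot y)$. ∎

A vertex $z$ is *balanced* if the ports of its edges positively span $T_z$. A net is balanced if all its vertices are. Every balanced net has a *selection*: each vertex selects at most $2d-1$ incident edges that balance it, and the selected edges together preserve the components. To obtain one, use (F1) and add the edge to the parent in a rooted spanning forest.

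A *blow-up* replaces each $z\in Z$ by a small cluster. It is specified by finite nonempty sets $P_z\subset T_z$, with $P_{-z}=-P_z$, and by unit vectors

$$x(z,p)=z+\varepsilon p+o(\varepsilon),\qquad p\in P_z. \tag{2}$$

The sets $P_z$ are fixed first, and $\varepsilon>0$ is then taken sufficiently small. The edge from $x(z,p)$ to $x(w,q)$ has *limit direction* $p_{zw}$ if $w\ne\pm z$, and $q-p$ if $w=z$.

**Lemma 4.** *The following hold for small $\varepsilon$.*

*(a) If a witness $c$ of $zw$ has unique maximisers $p$ on $P_z$ and $q$ on $P_w$, then $x(z,p)x(w,q)$ has a witness.*

*(b) If $pq$ is a Delaunay edge of $P_z$ with centre $b$, then there are vectors $z+\varepsilon b+o(\varepsilon)$ equidistant from $x(z,p)$ and $x(z,q)$. Any such vector is a witness of this pair.*

*(c) A vertex $x(z,p)$ whose limit directions positively span $T_z$ is balanced.*

*Proof.* (a) By (F3), there is $c(\varepsilon)\to c$ taking equal values at the two points. For any other $p'\in P_z$,

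$$c(\varepsilon)\cdot\bigl(x(z,p)-x(z,p')\bigr)=\varepsilon\,c\cdot(p-p')+o(\varepsilon)>0. \tag{3}$$

The same holds at $w$. On all other clusters, the limiting value is below $c\cdot z$.

(b) The squared distances from $z+\varepsilon b$ to the two points differ by $o(\varepsilon^2)$, and the points are $\Theta(\varepsilon)$ apart. Projection onto their bisector therefore moves $z+\varepsilon b$ by $o(\varepsilon)$. A vector $z+\varepsilon b+o(\varepsilon)$ is at distance $\varepsilon|b-r|+o(\varepsilon)$ from $x(z,r)$, and stays bounded away from the other clusters.

(c) Otherwise, along a sequence $\varepsilon\to0$, there are unit vectors $\varphi_\varepsilon\perp x(z,p)$ that are nonnegative on all adjacent vertices. A subsequential limit is a unit vector of $T_z$ that is nonnegative on all limit directions, a contradiction. ∎

## 5. Forcing a partition on a single subspace

### 5.1. Statement of the problem

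Let a data set $X$ of $n$ points be partitioned into nonempty classes $X_1,\dots,X_K$. A data set $Y\supset X$ *forces* the partition if $G(Y)$ has exactly $K$ components $Y_1,\dots,Y_K$, with $X_k\subset Y_k$. We ask whether such a $Y$ exists, and how large it must be.

We construct $Y$ by four successive blow-ups. The first prepares a connected net on which splitting is possible. The second splits it into $K$ copies. The third balances all vertices. The fourth turns the components of a balanced net into those of an SSC graph.

The first two steps use *wired nets*. Their vertices are *hubs*, which are balanced, and *joints*, which have degree two. Their edges are partitioned into *wires*. A wire is a path between hubs $z$ and $w\ne\pm z$ whose inner vertices are joints lying in order on the arc $zw$.

### 5.2. Ruled hubs

A hub $z$ is *ruled* by a nonzero $t\in T_z$ if every edge at $z$ has a witness orthogonal to $t$. This will leave room for copies of $z$ in the direction $t$. For an edge $zy$, the vectors $t$ and $z-y$ are independent. By (F3), the vectors ruling $z$ therefore form an open subset of $T_z$.

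**Lemma 5.** *There is a blow-up of $X_\pm$ carrying a connected wired net with at most $4dn$ hubs and $8d^2n$ wires. Each wire has two joints, all hubs are ruled, and every point of $X$ is a hub.*

*Proof.* The edge graph of $\operatorname{hull}(X_\pm)$ is a connected net. It is balanced because the origin is interior to the polytope. Let $H$ consist of the edges of a selection, and fix a witness for each edge.

For $z\in X_\pm$, let $Q_z$ be the convex hull of the ports of all edges of $H$ at $z$. It contains $0$ in its interior, and every port is a vertex by Lemma 3. At a port $p$, the tangent cone of $Q_z$ contains $-p$ in its interior. So $p$ and the directions of the edges of $Q_z$ at $p$ positively span $T_z$. Using (F1) and a spanning tree, let each port mark at most $2d-1$ edges of $Q_z$, so that this property is retained and the marked graph is connected.

*The construction at one port.* Fix $p=p_{zw}$, and let $c$ be the witness of $zw$. Put

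$$u=p/(c\cdot p),\qquad E=T_z\cap c^\perp .$$

Let $g_1,\dots,g_r$ be the directions of all marked edges at $p$, scaled so that $c\cdot g_j=-1$. They are vertices of the vertex figure at $p$. Their translates $\bar g_j=g_j+u$ are also their projections along $p$ onto $E$, so they positively span $E$. Thus the $\bar g_j$ are the vertices of a polytope in $E$ with $0$ in its interior.

Choose $\bar g_0$ just beyond the centroid of a facet of this polytope. Since $\dim E=d-2\ge2$, all of $\bar g_0,\dots,\bar g_r$ are vertices of their convex hull. For small $\delta>0$, put

$$t=u-\delta\bar g_0,\qquad g_0=u/\delta .$$

Projection along $t$ onto $E$ sends $g_0$ to $\bar g_0$, and sends $g_j$ to $\bar g_j-\delta\bar g_0$ for $j\ge1$. These images are still the vertices of a polytope with $0$ in its interior. Composing supporting functionals with this projection gives $b_0,\dots,b_r\in T_z$, bounded as $\delta\to0$, such that

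$$b_j\cdot t=0,\qquad b_j\cdot g_j=1>b_j\cdot g_i\quad(i\ne j). \tag{4}$$

For small $\rho>0$, let $m_j=p+\rho g_j/|g_j|^2$. By (4), the ball

$$\{y:\ |y-p|^2\le\rho\,b_j\cdot(y-p)\} \tag{5}$$

has $p$ and $m_j$ on its boundary and excludes every other $m_i$. Its centre is $p+\rho b_j/2$.

*The cluster.* Let $P_z$ consist of the ports and all their points $m_j$. Fix $\rho$ so small, uniformly for small $\delta$, that the balls (5) of different ports are disjoint. Each $pm_j$ is then a Delaunay edge.

Each marked edge of $Q_z$ has received two points, which do not depend on $\delta$. By (F2), they form a Delaunay edge when the points $m_0$ are omitted. As $\delta\to0$, each $m_0$ tends to its port. We can therefore fix $\delta$ so that these Delaunay edges survive and each $m_0$ is the unique maximiser on $P_z$ of its witness $c$.

Translate $P_z$ so that one port is at $0$, keeping the names of the points. This preserves differences, Delaunay edges and maximisers. Put $x(z,y)=[z+\varepsilon y]$, except for the points $m_0$. If $p\in P_z$ and $p'\in P_w$ are the ports of an edge of $H$, place $x(z,m_0)$ on the arc from $x(z,p)$ to $x(w,p')$, at distance $\varepsilon|m_0-p|$ from the former. This agrees with (2), because $m_0-p$ is a positive multiple of $p_{zw}$.

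The ports become hubs, one of which is $z$ itself. The marked edges and the edges of $H$ become wires with two joints each. By Lemma 4, this is a connected wired net. It has $h\le2(2d-1)n\le4dn$ hubs and at most $(2d-1)h+h/2\le8d^2n$ wires.

*The hubs are ruled.* Let $x=x(z,p)$, and let $t(\varepsilon)$ be the projection of $t$ onto $T_x$. The witness $c'$ given by Lemma 4(b) for the ball (5) satisfies

$$c'\cdot t(\varepsilon)=(c'-x)\cdot t(\varepsilon)=\tfrac12\varepsilon\rho\,b_j\cdot t+o(\varepsilon)=o(\varepsilon).$$

The vectors $t(\varepsilon)$ and $(x(z,m_j)-x)/\varepsilon$ converge to $t$ and $m_j-p$, which are independent by (4). By (F3), a change of size $o(\varepsilon)$ makes $c'$ orthogonal to both. It remains a witness by Lemma 4(b). Hence $t(\varepsilon)$ rules $x$. ∎

### 5.3. Splitting into $K$ copies

**Lemma 6.** *Consider a connected wired net with ruled hubs and two joints per wire. Give each hub a label $\kappa(z)=\kappa(-z)\in\{1,\dots,K\}$. Some blow-up carries a wired net consisting of $K$ disjoint copies of the given one, now with four joints per wire. The point $z$ is a hub of copy $\kappa(z)$.*

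*Proof.* Choose ruling vectors $t_z$ such that $z,w,t_z,t_w$ are linearly independent for every wire $zw$. This is possible because $d\ge4$ and ruling is an open condition. Choose numbers $\lambda_z=\lambda_{-z}>1$, distinct for distinct pairs of opposite hubs. Replace $z$ by the points

$$z_k=[z+\varepsilon\tau_z(k)t_z],\qquad \tau_z(k)=\lambda_z^k-\lambda_z^{\kappa(z)},\qquad k=1,\dots,K.$$

Then $z_{\kappa(z)}=z$. Copy $k$ of the wire $zw$ will lie on the arc $z_kw_k$.

Fix a wire $zw$ and let $N=\operatorname{span}(z,w)^\perp$. The projections $\bar t_z,\bar t_w$ of $t_z,t_w$ onto $N$ are independent. At a joint $m=\alpha z+\beta w$, where $\alpha,\beta>0$, put

$$q_k=\alpha\tau_z(k)\bar t_z+\beta\tau_w(k)\bar t_w .$$

Let $v$ be tangent to the wire at $m$. For some real $h$, the arc $z_kw_k$ contains

$$\bigl[\alpha(z+\varepsilon\tau_z(k)t_z)+\beta(w+\varepsilon\tau_w(k)t_w)\bigr]=m+\varepsilon(q_k+hv)+o(\varepsilon).$$

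By sliding along this arc, we can realise any point of the line $q_k+\mathbb Rv$ in the sense of (2).

The points $(\lambda_z^k,\lambda_w^k)$ lie on a strictly convex or strictly concave power curve. The $q_k$ are their images under an injective affine map. Hence every $q_k$ is a vertex of $\operatorname{hull}\{q_1,\dots,q_K\}$.

*Witnesses for the copies.* Let $e$ be one of the three edges of the wire. Choose a witness $c$ of $e$, orthogonal to $t_z$ if $e$ meets $z$ and to $t_w$ if $e$ meets $w$. Choose $\xi\in N$ with

$$(\xi\cdot t_z,\ \xi\cdot t_w)=\begin{cases}(1,0)&\text{if $e$ meets $w$,}\\(0,1)&\text{otherwise.}\end{cases}$$

Since $\xi$ is orthogonal to both ends of $e$, all the vectors $c_k=c+\eta k\xi$ are witnesses of $e$ for small $\eta>0$. At each joint, $\xi\cdot q_k$ is strictly increasing in $k$.

*Clusters at the joints.* Let $m$ be a joint of $e$, and let $v_e$ be the unit tangent at $m$ pointing along $e$. Since $c\cdot v_e>0$, we can choose points $r_j=q_j+h_jv_e$, $j=1,\dots,K$, satisfying

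$$c\cdot(r_{j+1}-r_j)=-\eta\,(j+\tfrac12)\,\xi\cdot(q_{j+1}-q_j).$$

Then

$$c_k\cdot(r_{j+1}-r_j)=\eta\,(k-j-\tfrac12)\,\xi\cdot(q_{j+1}-q_j).$$

This is positive for $j<k$ and negative for $j\ge k$. So $r_k$ is the unique maximiser of $c_k$ among the $r_j$. This remains true if a common constant is added to all the $h_j$.

Let $P_m$ consist of these $K$ points and the $K$ points $r'_j$ constructed for the other edge at $m$. The two edges have opposite tangents. Taking both additive constants large therefore makes $r_k$ the unique maximiser of $c_k$ on all of $P_m$, and likewise for $r'_k$. It also puts $r_k$ and $r'_k$ in the correct order along the wire.

*The edges.* A vector of $N$ exposing $q_k$ is maximised on $P_m$ exactly at $r_k$ and $r'_k$. These points form a Delaunay edge, so Lemma 4(b) applies to them. Lemma 4(a), with $c_k$, applies to copy $k$ of the middle edge of the wire.

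It remains to treat an end edge, say $e=zm$. Here $c_k\cdot t_z=0$. Let $t_k$ be the unit tangent at $z_k$ to the great circle $S\cap\operatorname{span}(z,t_z)$, oriented so that $t_k\to[t_z]$. By (F3), there is $c_k(\varepsilon)\to c_k$ orthogonal to both $t_k$ and $z_k-x(m,r_k)$.

This vector is positive at $z_k$ and orthogonal to the tangent there. So $z_k$ is its unique maximiser on the great circle, which contains the whole cluster of $z$. The cluster of $m$ is handled by (3), and the other clusters by continuity. Thus $c_k(\varepsilon)$ is the required witness.

Finally, the new hubs are balanced by Lemma 4(c). ∎

### 5.4. Thickening the wires

Joints are not balanced. We repair this by replacing each wire with $d-1$ strands that follow small circles, as the points in [10, sec. 5.6] do.

**Lemma 7.** *Consider a wired net with $h$ hubs and $W$ wires, each wire having four joints. Some blow-up carries a balanced net with $h+10(d-1)W$ vertices, including all the original hubs. Its components are the blow-ups of the original components.*

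*Proof.* For a wire $zw$, let $s_1,\dots,s_{d-1}$ be the unit vertices of a regular simplex centred at $0$ in $N=\operatorname{span}(z,w)^\perp$. Let $e=yy'$ be an edge of the wire with witness $c$, and let $p=p_{yy'}$. Define

$$r_i(y,e)=\mu_ip+\delta s_i,\qquad \mu_i=1-\delta\,\frac{c\cdot s_i}{c\cdot p}.$$

Let $P_y$ consist of these points for all edges $e$ at $y$, together with $0$ if $y$ is a hub. Each wire has five edges, which gives the stated count. Realise the blow-up by

$$x(y,0)=y,\qquad x\bigl(y,r_i(y,e)\bigr)=\bigl[\,[y+\varepsilon\mu_ip]+\varepsilon\delta s_i\,\bigr]. \tag{6}$$

We have $c\cdot r_i(y,e)=c\cdot p$ for every $i$. By Lemma 3, these $d-1$ points are exactly the maximisers of $c$ on $P_y$ when $\delta>0$ is small. For small $\eta>0$, the witness $c+\eta s_i$ then has the unique maximisers $r_i(y,e)$ on $P_y$ and $r_i(y',e)$ on $P_{y'}$. Join these points, using Lemma 4(a).

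Add all Delaunay edges of all clusters, using Lemma 4(b). Each cluster is now connected, which gives the claim about components.

*Balance in the cluster of a hub $y$.* The origin is interior to the convex hull of the ports. So for small $\delta$, the origin and all the points $r_i(y,e)-p$ are interior to $\operatorname{hull}(P_y)$.

Suppose $\varphi\in T_y$ is nonnegative on the limit directions at $r=r_i(y,e)$. Then $\varphi\cdot p\ge0$, and $r$ minimises $\varphi$ on $P_y$ by (F2). The interior point $r-p$ has no larger value, so $\varphi=0$. At $r=0$, (F2) gives the same conclusion directly. Lemma 4(c) shows that these vertices are balanced.

*Balance in the cluster of a joint $y$.* Let $e,e'$ be the edges at $y$. The points $r_i(y,e)$ and $r_i(y,e')$ are the only maximisers of $s_i$ on $P_y$, so they form a Delaunay edge. The points with index $i$ therefore form a path along the wire, which we call a strand.

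Let $x$ be a point of this strand in the cluster of $y$, and let $x^-,x^+$ be the adjacent points of the strand. By (6), up to one common positive factor these points are

$$a+\varepsilon\delta s_i,\qquad a^-+\varepsilon\delta s_i,\qquad a^++\varepsilon\delta s_i,$$

where $a,a^-,a^+\in S$ and $a$ lies strictly inside the arc $a^-a^+$. Write $a=\alpha a^-+\beta a^+$. Then $\alpha,\beta>0$, and $\alpha+\beta>1$ by the triangle inequality. Hence

$$\alpha x^-+\beta x^+-x\ \text{ is a positive multiple of }s_i. \tag{7}$$

Suppose $x$ is unbalanced along a sequence $\varepsilon\to0$. Take unit vectors $\varphi_\varepsilon\perp x$ that are nonnegative on the adjacent vertices, and a subsequential limit $\varphi\in T_y$. By (7), $\varphi\cdot s_i\ge0$.

Both tangent directions of the wire are limit directions at $x$, so $\varphi\in N$. Now (F2) gives $\varphi\cdot s_l\ge\varphi\cdot s_i\ge0$ for every $l$. The $s_l$ sum to zero and span $N$. Thus $\varphi=0$, a contradiction. ∎

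### 5.5. From nets to SSC graphs

**Lemma 8.** *Consider a balanced net with $M$ vertices that include the data set $X$. Some blow-up equals $Y_\pm$ for a data set $Y\supset X$ with $|Y|\le2d^2M$, such that the components of $G(Y)$ are the blow-ups of the components of the net.*

*Proof.* Fix a selection. Let $Q_z$ be the convex hull of the at most $2d-1$ ports of the edges selected by $z$. Its vertices are these ports, and $0$ is an interior point.

For each edge $zw$ selected by $z$, choose a witness $c$ having a unique maximiser $q$ on $Q_w$. This is possible because the witnesses form an open subset of $(z-w)^\perp$, which projects isomorphically onto $T_w$. Give the port $p=p_{zw}$ the $d-1$ *guards*

$$g_i=(1-\eta)p+\delta u_i,$$

where $u_1,\dots,u_{d-1}$ are the vertices of a simplex with centroid $0$ in $T_z\cap c^\perp$.

Let $P_z$ consist of $0$, the ports and their guards. Then $|P_z|\le1+d(2d-1)\le2d^2$. Choose $\eta>0$ and then $\delta>0$ small. The guards are then interior to $Q_z$. By Lemma 3, the guards of $p$ are exactly the maximisers of $c$ on $P_z\setminus\{p\}$.

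Keep $x(z,0)=z$ for $z\in X_\pm$. Choose every other $x(z,r)$ within $\varepsilon^2$ of $[z+\varepsilon r]$ so that Assumptions 1 and 2 hold. This defines $Y$.

*A point that is not a port has all its neighbours in its own cluster.* Let $r\in P_z$ be interior to $Q_z$, and put $x=x(z,r)$. Uniformly over unit vectors $u\in T_x$,

$$u\cdot x(z,r')=\varepsilon\,u\cdot(r'-r)+o(\varepsilon).$$

Each such $u$ is within $O(\varepsilon)$ of $T_z$, so the maximum over $r'\in P_z$ is at least a positive constant times $\varepsilon$. Lemma 2 applies with $\rho=O(\varepsilon)$ and constant $\gamma$. All edges at $x$ therefore have length $O(\varepsilon)$.

*The neighbours of a port $x=x(z,p)$ are its guards and $x(w,q)$.* The vectors

$$\frac{x(z,g_i)-x(z,g_1)}{\varepsilon}\quad(2\le i\le d-1),\qquad x(z,g_1)-x(w,q)$$

converge to independent vectors orthogonal to $c$. By (F3), some $c(\varepsilon)\to c$ is constant on the $d$ proposed neighbours. The estimate (3) shows that they maximise $c(\varepsilon)$ on $Y_\pm\setminus\{x\}$.

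To check the cone condition, consider

$$x=\sum_i\alpha_i\,x(z,g_i)+\varepsilon\beta\,x(w,q).$$

Take the component along $z$, and the component in $T_z$ divided by $\varepsilon$. The resulting linear system converges to

$$\sum_i\alpha_i=1,\qquad \sum_i\alpha_ig_i+\beta(1-z\cdot w)p=p .$$

The limit system is nonsingular, since the $u_i$ are affinely independent and $p\notin c^\perp$. Its solution is $\alpha_i=1/(d-1)$ and $\beta=\eta/(1-z\cdot w)$. All coefficients are thus positive for small $\varepsilon$, and Proposition 1 identifies the neighbours.

*Each cluster is connected.* Use the chart $y\mapsto y/(y\cdot z)$ on the cluster of $z$. In this chart, every non-port point is interior to the simplex formed by its $d$ neighbours.

Let $C$ be a component of the subgraph induced on the cluster. It contains a non-port point, because ports are adjacent to their guards. Hence its convex hull in the chart has dimension $d-1$ and at least $d$ vertices. All these vertices must be ports. The cluster has at most $2d-1$ ports, so there is only one such component.

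We have shown that two clusters are adjacent exactly when they correspond to a selected edge. The selection preserves the components of the net, so the lemma follows. ∎

### 5.6. The upper bound

**Theorem 9.** *Let $d\ge4$ and $\theta>0$. Let $X$ be a set of $n>d$ unit vectors in $\mathbb R^d$ satisfying Assumptions 1 and 2. Every partition of $X$ into $K$ classes is forced by a data set $Y\supset X$ with*

$$|Y|\le160\,d^5nK .$$

*Moreover, $Y$ can be chosen so that each component of $G(Y)$ is within Hausdorff distance $\theta$ of $X$.*

*Proof.* Apply Lemma 5. Label the hubs in $\pm X_k$ by $k$, and the remaining pairs of hubs arbitrarily. Lemma 6 gives a wired net with $K$ components, the $k$-th of which has the points of $X_k$ among its hubs.

Lemma 7 turns this into a balanced net with at most

$$K\bigl(4dn+80(d-1)d^2n\bigr)\le80d^3nK$$

vertices. Lemma 8 then gives $Y$.

Each of the four blow-ups can be made as small as we wish. Every point of $Y_\pm$ descends from a point of $X_\pm$, and every point of $X$ has descendants in all $K$ components. Choosing from each opposite pair the point descended from $X$ proves the last claim. ∎

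The neighbour sets of a data set are determined by strict inequalities. The components of $G(Y)$ therefore persist under all sufficiently small perturbations of $Y$ within $\mathbb R^d$.

The *inradius* of $X$ is $\min_{u\in S}\max_{x\in X}|u\cdot x|$, which is at most 1.

**Corollary 10.** *Let $d\ge4$. A property that holds for some data set in $\mathbb R^d$ and is inherited by larger data sets cannot imply connectivity of the SSC graph. Moreover, for every $K$ and $\theta>0$, some data set has exactly $K$ components, each of inradius greater than $1-\theta$.*

*Proof.* For the first claim, apply Theorem 9 with $K=2$ to a data set with the property. For the second, start from a data set with at least $K$ points and inradius greater than $1-\theta/2$. Apply the theorem with $\theta/2$ in place of $\theta$. ∎

### 5.7. A matching lower bound

**Theorem 11.** *Let $d\ge4$, $n\ge2d$ and $2\le K\le n$. There are a data set $X$ of $n$ points and a partition into $K$ classes such that every data set $Y$ forcing the partition satisfies*

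$$|Y\setminus X|\ge\Bigl\lfloor\frac K2\Bigr\rfloor\Bigl\lfloor\frac n{2d}\Bigr\rfloor\ge\frac{nK}{12d}.$$

*Proof.* We surround about half of the classes by many nested shells. Each of their components must then use an added point to pass each shell.

Put $J=\lfloor K/2\rfloor$ and $L=\lfloor n/(2d)\rfloor$. Fix $o\in S$, and let $\sigma_1,\dots,\sigma_d$ be the unit vertices of a regular simplex centred at $0$ in $T_o$. For $j=1,\dots,L$, let $r_j=(40d^2)^{-j}$. Shell $j$ consists of $d$ unit vectors $a_{ji}$ with

$$|a_{ji}-o-r_j\sigma_i|<r_j^2 .$$

These conditions are open, and the points $[o+r_j\sigma_i]$ satisfy them.

Place $J$ *central* points within distance $r_L/(4d)$ of $o$. Place the remaining $n-J-dL\ge0$ points at distance greater than $1/2$ from $\pm o$. Choose all points in general position. Make each central point a class by itself, and divide the other points into $K-J$ nonempty classes.

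The annuli

$$R_j=\{y\in S:\ r_j/(4d)<|y-o|\le9d\,r_j\}$$

are disjoint, and the only points of $X_\pm$ in $R_j$ are those of shell $j$.

Let $Y$ force the partition, and suppose $x\in Y_\pm$ has $|x-o|\le r_j/(4d)$. A unit vector $u\in T_x$ has $|u\cdot o|\le r_j/(4d)$, so its component in $T_o$ has length at least $(d-1)/d$. The simplex has inradius $1/(d-1)$. Hence $u\cdot\sigma_i\ge1/d$ for some $i$, and

$$u\cdot a_{ji}\ge\frac{r_j}d-\frac{r_j}{4d}-r_j^2\ge\frac{r_j}{2d}.$$

Apply Lemma 2 to $Y$, with $A$ equal to shell $j$, $\rho=2r_j$ and $\gamma=1/(4d)$. Every $y$ adjacent to $x$ satisfies

$$|y-o|\le(8d+2)r_j+\frac{r_j}{4d}\le9d\,r_j .$$

So a path in $G_\pm(Y)$ that leaves the ball of radius $r_j/(4d)$ about $o$ has a vertex in $R_j$.

No component of $G_\pm(Y)$ lies in an open hemisphere. Otherwise its cone would have an extreme ray, and a data point on that ray could not be interior to the cone of its neighbours. The component of each central point therefore meets all $L$ annuli.

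These $J$ components are distinct and contain no shell point, because $Y$ forces the partition. This gives $JL$ points of $Y_\pm\setminus X_\pm$. They all lie near $o$, so no two are opposite, and $|Y\setminus X|\ge JL$. Finally, $J\ge K/3$ and $L\ge n/(4d)$. ∎

## 6. Conclusion

For unit vectors in general position, the change between dimensions 3 and 4 is complete. In dimensions 2 and 3, adding points can only give the trivial partition [10]. In every dimension $d\ge4$, adding points can give any partition, and for fixed $d$ the worst-case cost is $\Theta(nK)$. A connectivity theorem in these dimensions must therefore use a hypothesis that can be destroyed by adding points of the subspace.

These results concern the exact program (1). They do not affect the merging step of [12], which reunites components with the same span. The construction uses several very small scales, and we give no lower bound on the perturbation it tolerates. The correct dependence on $d$ is not determined here, nor is the cost when the original points are evenly spaced.

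## References

[1] M. Abdolali and N. Gillis. Revisiting data augmentation for subspace clustering. arXiv:2207.09728, 2022.

[2] M. Abdolali, N. Gillis, and M. Rahmati. Scalable and robust sparse subspace clustering using randomized clustering and multilayer graphs. arXiv:1802.07648, 2018.

[3] H. Ackermann, M. Y. Yang, and B. Rosenhahn. Unbiased sparse subspace clustering by selective pursuit. arXiv:1609.05057, 2016.

[4] O. Aichholzer, R. Fabila-Monroy, T. Hackl, M. van Kreveld, A. Pilz, P. Ramos, and B. Vogtenhuber. Blocking Delaunay triangulations. *Computational Geometry*, 46(2), 2013.

[5] C. Davis. Theory of positive linear dependence. *American Journal of Mathematics*, 76(4), 1954.

[6] D. L. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2005.

[7] H. Edelsbrunner and T. S. Tan. An upper bound for conforming Delaunay triangulations. *Discrete & Computational Geometry*, 10, 1993.

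[8] E. Elhamifar and R. Vidal. Sparse subspace clustering. In *CVPR*, 2009.

[9] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

[10] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. In *CVPR*, 2011.

[11] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 40(4), 2012.

[12] Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, PMLR 51:538–546, 2016.

[13] Y.-X. Wang, H. Xu, and C. Leng. Provable subspace clustering: when LRR meets SSC. In *NIPS*, 2013.
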